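# Logarithmic Sparsity of Splitting Regularized Wasserstein Proximal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise-free sampler of Han, Osher and Li combines softmax attention with soft thresholding and is said to promote sparsity. Yet samples from its target have no zero coordinates, and the threshold vanishes with the step size $h$. We ask how sparse the particles really are. For $N$ particles and a Laplace prior, every particle of a stable configuration has at most $1+4\log N+\log(2/(\beta\lambda^2h))$ coordinates above the threshold, in every dimension. Both logarithms are necessary. With a likelihood built from $n$ generic measurements and a small step, we prove the bound $n+O(\log(N/h))$ for almost every run whose positions and signs converge. For general convex regularizers we obtain a representer theorem: each particle lies on a face of logarithmic dimension.

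## 1. Introduction

Consider the Bayesian Lasso posterior
$$
\rho^*(x)\propto\exp\big(-\beta(f(x)+g(x))\big),\qquad g(x)=\lambda\|x\|_1,\qquad x\in\mathbb R^d .
$$
Han, Osher and Li [7] approximate it by $N$ deterministic particles. Their splitting backward regularized Wasserstein proximal scheme (BRWP-splitting) is
$$
y_i^k=x_i^k-h\nabla f(x_i^k),\qquad
x_i^{k+1}=y_i^k+\eta\Big(\operatorname{prox}_g^h(y_i^k)-\sum_{j=1}^NM_{ij}\,y_j^k\Big),\tag{1}
$$
with $\eta=1/2$ and
$$
M_{ij}=\operatorname{softmax}_j\Big(-\frac{\beta}{4h}|y_i^k-y_j^k|^2+\frac\beta2\, g_h(y_j^k)\Big).
$$
Here $|\cdot|$ is the Euclidean norm, $g_h$ is the Moreau envelope, and $\operatorname{prox}_g^h$ is soft thresholding at level $\lambda h$. This is the kernel derived in [7, Section 2] for Algorithm 1 of that paper.

The scheme is described in [7] as promoting sparsity, and it underlies the sparse transformer of [6]. The target does not explain this. Put
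$$
b=\lambda\sqrt{\beta h/2}.
$$
Each coordinate of an exact Laplace sample survives the threshold with probability $e^{-2b^2}$, which tends to one as $h\to0$. We therefore ask: *how many coordinates of a particle survive the threshold?*

The answer does not grow with the dimension. For $f=0$, the scheme is a weighted gradient iteration for an interaction energy. At every local minimizer of this energy, every particle satisfies
$$
\|\operatorname{prox}_g^h(y_i)\|_0\le 1+4\log N+2\log(1/b).\tag{2}
$$
The largest possible support has exact order $\min\{N,\log(N/b)\}$. With a likelihood step the gradient structure is lost, but the logarithmic bound persists for small $h$, up to an additive term equal to the number of measurements.

The mechanism is that of Earnshaw's theorem in electrostatics. The $L_1$ norm is linear in the active coordinates of a particle, so only repulsion from other particles can hold it in place there. A Gaussian kernel has negative Laplacian in $m$ dimensions up to a distance of $\sqrt m$ bandwidths. The particles that hold it must therefore be about that far away. Their force is then exponentially small in $m$, and for large $m$ it cannot balance the prior.

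We know of no earlier bound on the supports of these particles. The convergence results in [6, 7, 12] concern densities, and [13] bounds the norms of finitely many particles. Classical results show that the Lasso minimizer generically has at most $n$ nonzero entries [14] and extend this to general regularizers [3]. Their dimension count would charge one coordinate for each other particle, giving $N-1$ in place of a logarithm. Second variations are used in [2, 4] to bound the dimension of the support of an energy-minimizing measure, which is a different quantity. The energy below is the Gaussian mollified interaction energy of Li, Liu, Korba, Yurochkin and Solomon [11]. The weighted metric that makes softmax attention a gradient system is from [5].

Section 2 introduces the energy and two basic estimates. Section 3 states the sparsity and convergence theorems, and Section 4 treats general regularizers. Section 5 gives examples showing that the order in (2) is optimal. Longer proofs are in the appendices.

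## 2. Interaction Energy of the Splitting Method

### 2.1. Scaling and notation

Throughout, $N\ge2$ and $0<b\le1$. The letters $c,C$ denote positive absolute constants. In this section $g:\mathbb R^d\to\mathbb R$ is any convex function that attains its minimum, normalized by $\min g=0$.

We measure lengths in units of $\sqrt{2h/\beta}$ and multiply $f$ and $g$ by $\beta/2$. This reduces (1) to the case $h=1$, $\beta=2$, and turns $\lambda\|\cdot\|_1$ into $b\|\cdot\|_1$. We use these units unless stated otherwise.

Let $V(y)=\min_z\{g(z)+\frac12|y-z|^2\}$. This function is convex, has minimum $0$, and has a $1$-Lipschitz gradient. For a configuration $Y=(y_1,\dots,y_N)$, write
$$
z_i=\operatorname{prox}_g(y_i),\quad u_i=y_i-z_i=\nabla V(y_i),\quad V_i=V(y_i),\quad r_{ij}=|y_i-y_j|,\quad W_{ij}=e^{-r_{ij}^2/2}.
$$
Define
$$
K_{ij}=e^{V_i+V_j}W_{ij},\qquad Z_i=\sum_jK_{ij},\qquad E(Y)=\sum_{i,j}K_{ij}.
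$$
Then $M_{ij}=K_{ij}/Z_i$. The repulsion on particle $i$ is $w_i=\sum_jM_{ij}(y_i-y_j)$. The second step of (1) is $y_i\mapsto y_i-\eta F_i$, where
$$
F_i=\sum_jM_{ij}(y_j-z_i)=u_i-w_i=\frac{\nabla_iE}{2Z_i}.\tag{3}
$$
For $f=0$, the fixed points are thus the critical points of $E$. At such a point the attention output $\sum_jM_{ij}y_j$ equals $z_i$, so it has the same exact zeros.

### 2.2. Second variation and range of the interaction

The attention that particle $i$ pays to the others, and its mean squared range, are
$$
\theta_i=\sum_{j\ne i}M_{ij},\qquad R_i^2=\frac1{\theta_i}\sum_{j\ne i}M_{ij}r_{ij}^2 .
$$
By the Cauchy–Schwarz inequality,
$$
|w_i|\le\theta_iR_i.\tag{4}
$$

**Lemma 1.** *Let $T\subset\mathbb R^d$ be a subspace of dimension $m$. Suppose that $t\mapsto V(y_i+tv)$ is constant near $0$ for every $v\in T$. When $y_i$ alone moves along a unit vector $v\in T$,*
$$
\frac{\partial_v^2E}{2Z_i}=\sum_{j\ne i}M_{ij}\Big(\big(v\cdot(y_j-y_i)\big)^2-1\Big).\tag{5}
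$$
*The sum of (5) over an orthonormal basis of $T$ is at most $\theta_i(R_i^2-m)$.*

*Proof.* Only the factors $W_{ij}=W_{ji}$ with $j\ne i$ vary. Differentiate them twice and apply Bessel's inequality. ∎

The weights $e^{V_j}$ favor distant particles, so it is not obvious that $R_i$ can be bounded independently of $d$. The next lemma, proved in Appendix A, gives such a bound.

**Lemma 2.** *At every critical point of $E$, each particle with $u_i\ne0$ satisfies*
$$
\frac{e^{R_i^2}}{R_i^2}\le\frac{N^4}{|u_i|^2}.
$$

## 3. Sparsity Analysis

### 3.1. Sparsity without the likelihood step

In this subsection $f=0$.

**Theorem 3.** *Let $g=b\|\cdot\|_1$. At every local minimizer of $E$, in every dimension,*
$$
\|z_i\|_0\le\min\{N-1,\;1+4\log N+2\log(1/b)\}\qquad\text{for all } i.
$$

*Proof.* Let $I$ be the support of $z_i$ and let $s=|I|$. We may assume $s\ge2$. Near $y_i$, the function $V$ is constant along vectors supported in $I$ and orthogonal to $u_i$. Lemma 1 and local minimality give $s-1\le R_i^2$. The function $e^t/t$ increases on $[1,\infty)$, and $|u_i|^2\ge b^2s$. Lemma 2 therefore gives
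$$
\frac{e^{s-1}}{s-1}\le\frac{N^4}{b^2s},\tag{6}
$$
which implies the logarithmic bound.

If $s\ge N$, some unit vector supported in $I$ is orthogonal to every $y_j-y_i$, and hence to $u_i=w_i$. For this vector (5) is negative, a contradiction. ∎

We next relate local minimizers to the iteration. Let $Q=\sum_{i<j}W_{ij}$, and consider two alternative assumptions on the step and the initial configuration $Y^0$.

- **A.1:** $0<\eta\le 1/\big(40(1+\log E(Y^0))\big)$.
- **A.2:** $\eta=1/2$, the function $g$ is $\gamma$-Lipschitz with $\gamma\le cN^{-5}$, and $Q(Y^0)\le cN^{-2}$.

Assumption A.1 damps the update and allows any $h$. Assumption A.2, with $c$ sufficiently small, keeps the update of [7]. For the Laplace prior $\gamma=b\sqrt d$, so A.2 holds for any distinct initial points once $h$ is small enough.

**Theorem 4.** *Let $g$ be convex, coercive and semialgebraic, with $\min g=0$. Under A.1 or A.2, the energy is nonincreasing along (1), and the iterates converge to a critical point of $E$. If the limit is Lyapunov stable, it is a local minimizer.*

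The proof is in Appendix B.

### 3.2. Sparsity with the likelihood step

We now allow $f\neq0$ and state the results in the original units. We assume the following.

- **B.1:** $g=\lambda\|\cdot\|_1$ and $f(x)=\psi(Ax)$, where $A\in\mathbb R^{n\times d}$, $n<d$ and $\psi\in C^2$. Moreover $\|\nabla^2f\|\le L_f$ and $hL_f\le1/2$.

This covers least squares and logistic regression, and it does not require convexity. The case $f=0$ corresponds to $n=0$. Writing $A_I$ for the columns of $A$ indexed by $I$, define
$$
\kappa=\min\Big\{1,\ \min_{|I|=n+1,\ \sigma\in\{\pm1\}^I}\operatorname{dist}\big(\sigma,\operatorname{range}A_I^{T}\big)\Big\}.
$$
The general position condition $\kappa>0$ holds for almost every $A$.

We say that a run *settles* if the $y_i^k$ converge and the sign vectors of $\operatorname{prox}_g^h(y_i^k)$ are eventually constant. A convergent run settles automatically unless a limiting coordinate equals $\pm\lambda h$. For a run that settles, let $s_i$ be the eventual value of $\|\operatorname{prox}_g^h(y_i^k)\|_0$.

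**Theorem 5.** *Assume B.1. For Lebesgue-almost every initial configuration, if the run of (1) settles, then the following hold.*

1. *If $f=0$ and $0<\eta\le1/2$, then*
$$\max_is_i\le1+4\log N+2\log(1/b).$$
2. *If $\eta=1/2$ and $N^6(hL_f+b^2d)\le c\,b\kappa$, then*
$$\max_is_i\le n+1+16\log\frac{4N}{b\kappa}.$$
3. *If $\eta=1/2$, $|\nabla f|\le G$ and $b(\sqrt d+2G/\lambda)\le1$, then*
$$\frac1N\sum_is_i\le\max\Big\{n,\frac{16G^2}{\lambda^2}\Big\}+C\log\frac Nb.$$

In the condition of part 2, the left side is of order $h$ and the right side is of order $\sqrt h$. When $\kappa>0$, it therefore holds for polynomially small $h$. The step condition in part 3 does not involve $N$.

For $f=0$, Theorems 4 and 5 combine as follows. Almost every run satisfying A.1 or A.2 converges, and its limit either obeys (2) or has a coordinate exactly on the threshold.

The proof of Theorem 5 is in Appendix C. Since the Jacobian is no longer self-adjoint, a direction of negative curvature need not be unstable. We show that the nonsymmetric part is too small to stabilize many such directions.

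## 4. Generalization to Convex Regularization

Let $f=0$ and let $g$ be as in Section 2. This includes placing a whole convex potential in the proximal step. Define the space of flat directions
$$
T_g(z)=\{v:\ t\mapsto g(z+tv)\text{ is affine near }0\}.
$$
For any $u\in\partial g(z)$, these are the directions in which one can move both ways from $z$ inside the convex set $\{z':u\in\partial g(z')\}$. In particular, $T_g(z)$ is a subspace.

**Theorem 6.** *At every local minimizer of $E$, each particle with $u_i\ne0$ satisfies*
$$
\dim T_g(z_i)\le1+8\log N+4\log_+(1/|u_i|).
$$
*In particular, with $m^*=1+8\log N+4\log(1/b)$:*

1. *If $g=b\|\cdot\|$ for a norm with $\|\cdot\|\ge|\cdot|$, then each $z_i$ is a nonnegative combination of at most $m^*$ extreme points of the unit ball.*
2. *If $g$ is $b$ times the nuclear norm, the rank $k$ of each $z_i$ satisfies $k(k+1)/2\le m^*$.*
3. *Let $g(z)=\psi(Az)+b\|z\|_1$, with $\psi$ convex, differentiable and bounded below, and let $\kappa>0$. Then $\|z_i\|_0\le n+m^*+4\log(1/\kappa)$.*

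*Proof.* For $v\in T_g(z_i)$ and small $t$, we have $u_i\in\partial g(z_i+tv)$. Hence $\operatorname{prox}_g(y_i+tv)=z_i+tv$ and $V(y_i+tv)=V_i+t\,u_i\cdot v$. Lemma 1, applied to $T_g(z_i)\cap u_i^\perp$, gives $\dim T_g(z_i)\le 1+R_i^2$. The first claim now follows from Lemma 2 and $e^t/t\ge e^{t/2}$.

For part 1, let $z_i\ne0$. Then $u_i\cdot z_i=g(z_i)\ge b|z_i|$, so $|u_i|\ge b$. The point $z_i/\|z_i\|$ lies in the relative interior of a face of the unit ball, say of dimension $p$. Since $g$ is linear on the cone over this face, $p+1\le\dim T_g(z_i)$. Carathéodory's theorem finishes the argument.

For part 2, take a compact singular value decomposition $z_i=U_1\Sigma U_2^T$. The directions $U_1SU_2^T$ with $S$ symmetric are flat, and $|u_i|\ge b$ as before.

For part 3, suppose $\|z_i\|_0>n$. The vectors in $\ker A$ supported in the support of $z_i$ are flat, and $|u_i|\ge b\kappa$. ∎

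## 5. Examples

In this section $f=0$, $g=b\|\cdot\|_1$, and $b\le b_0$ for a small absolute constant $b_0$. The two propositions are proved in Appendix D.

### 5.1. Example 1

The first example shows that the term $\log(1/b)$ is needed. One particle sits near each positive coordinate axis, and a last particle rests in the hollow that they form.

**Proposition 7.** *Let $10\le s\le\frac15\log(1/b)$, $d=s$ and $N=s+1$. Then $E$ has a strict local minimizer at which one particle has $\|z_i\|_0=s$. No coordinate lies on the threshold, and the configuration is an attracting fixed point of (1) with $\eta=1/2$.*

### 5.2. Example 2

The second example shows that the term $\log N$ is needed, even for global minimizers.

**Proposition 8.** *Let $N\ge1/b$ and $d=\lceil3\log N\rceil$. Every global minimizer of $E$ has a particle with $\|z_i\|_0\ge c\log N$.*

Let $s^*(N,b)$ be the largest value of $\|z_i\|_0$ over all local minimizers with at most $N$ particles, in any dimension. We combine Theorem 3 with Proposition 7 when $N<1/b$, and with Proposition 8 when $N\ge1/b$.

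**Theorem 9.** *For $N\ge11$ and $b\le b_0$,*
$$
c\min\{N,\log(N/b)\}\le s^*(N,b)\le C\min\{N,\log(N/b)\}.
$$

## 6. Discussions

The results confirm that BRWP-splitting promotes sparsity, and show that the effect comes from having finitely many particles. A threshold that barely affects exact samples leaves each particle of a stable configuration with a logarithmic number of active coordinates. This is useful when sparse outputs are wanted. It also means that selection frequencies computed from the particles should not be read as posterior probabilities.

Three questions are left open. We have not proved that the iteration converges when $f\ne0$. Theorem 5 does not cover convergent runs that cross the threshold infinitely often. Finally, our arguments concern the joint kernel in (1), and do not apply to the coordinatewise kernel used in most experiments of [7].

## Appendix A. Derivation in Section 2

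**Proof of Lemma 2.** Set
$$
p_{ij}=\frac{K_{ij}}E,\qquad D=\frac12\sum_{i,j}p_{ij}r_{ij}^2,\qquad \bar V=\sum_{i,j}p_{ij}V_i,\qquad \Sigma=\sum_je^{V_j}.
$$
Let $y^*$ minimize $V$. At a critical point $u_i=w_i$, so convexity gives $V_i\le w_i\cdot(y_i-y^*)$. Since $p$ is symmetric,
$$
\bar V\le\sum_{i,j}p_{ij}(y_i-y_j)\cdot(y_i-y^*)=D .
$$
We also have $E\ge\sum_je^{2V_j}\ge\Sigma^2/N$. By Jensen's inequality,
$$
e^D\le\sum_{i,j}p_{ij}e^{r_{ij}^2/2}=\Sigma^2/E\le N.
$$
Average the identity $\log E=\log K_{ij}-\log p_{ij}$ against $p$. The entropy of $p$ is at most $2\log N$, so
$$
\log E\le2\bar V-D+2\log N\le3\log N .
$$
Hence $\Sigma^2\le NE\le N^4$. Finally, Jensen's inequality, the bound $Z_i\ge e^{2V_i}\ge e^{V_i}$ and (4) give
$$
e^{R_i^2/2}\le\frac1{\theta_iZ_i}\sum_{j\ne i}e^{V_i+V_j}\le\frac{N^2}{\theta_i}\le\frac{N^2R_i}{|u_i|}.\qquad∎
$$

We record one more inequality for later use. Every configuration satisfies
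$$
r_{ij}W_{ij}\le\sum_k|\nabla_kQ|,\qquad\text{where }\ \nabla_kQ=\sum_lW_{kl}(y_l-y_k).\tag{7}
$$
To see this, assume $r_{ij}>0$, and put $v=(y_i-y_j)/r_{ij}$ and $I=\{k:v\cdot y_k\ge v\cdot y_i\}$. Pairs inside $I$ cancel, so
$$
-\sum_{k\in I}v\cdot\nabla_kQ=\sum_{k\in I,\,l\notin I}W_{kl}\,v\cdot(y_k-y_l)\ge r_{ij}W_{ij}.
$$

## Appendix B. Postponed Proof in Section 3.1

**Proof of Theorem 4.** A superscript $+$ denotes the value after one step.

**Step 1: a descent criterion.** Put $\delta_i=-\eta F_i$ and $\zeta_{ij}=y_j-z_i$. Since $\nabla V$ is $1$-Lipschitz,
$$
K_{ij}^+\le K_{ij}\,e^{a_{ij}+a_{ji}},\qquad a_{ij}=\delta_i\cdot\zeta_{ij}+\tfrac12|\delta_i|^2 .
$$
The arithmetic–geometric mean inequality and the symmetry of $K$ give
$$
E^+\le\sum_iZ_ie^{\eta^2|F_i|^2}\sum_jM_{ij}e^{-2\eta F_i\cdot\zeta_{ij}}.
$$
By (3) and $e^t\le1+t+\frac12t^2e^{|t|}$, the inner sum is at most $1-2\eta|F_i|^2+2\eta^2\tau_i|F_i|^2$, where
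$$
\tau_i=\sum_jM_{ij}|\zeta_{ij}|^2e^{2\eta|F_i||\zeta_{ij}|}.
$$
Thus, if $\eta\le1/2$ and $\eta\tau_i\le1/4$ for all $i$, then
$$
E^+\le\sum_iZ_ie^{-\eta|F_i|^2}\le E.\tag{8}
$$

**Step 2: assumption A.1.** Let $\Lambda=1+\log E(Y^0)$, and suppose inductively that $E\le E(Y^0)$. Since $|u_i|^2\le2V_i$, we have $|\zeta_{ij}|^2\le2r_{ij}^2+4V_i$. Also $M_{ij}\le e^{V_j-V_i}W_{ij}$. Therefore
$$
\sum_jM_{ij}e^{|\zeta_{ij}|^2/4}\le\sum_je^{V_j}\le e^\Lambda .
$$
Jensen's inequality gives $|F_i|^2\le4\Lambda$ and $\sum_jM_{ij}e^{|\zeta_{ij}|^2/(4\Lambda)}\le e$. We now use
$$
|\zeta|^2\le\frac{8\Lambda}{e}\,e^{|\zeta|^2/(8\Lambda)},\qquad 2\eta|F_i||\zeta|\le\frac1{10}+\frac{|\zeta|^2}{8\Lambda}.
$$
These give $\tau_i\le10\Lambda$, so (8) holds and the induction continues.

**Step 3: assumption A.2.** Fix a small absolute constant $\epsilon$ and put $Q_0=\epsilon^2N^{-2}$. The constant $c\le\epsilon^2$ in A.2 is chosen afterwards. Suppose that $Q\le Q_0$. Then $r_{ij}\ge1$ for $i\ne j$, and $\sum_{i<j}W_{ij}^{1/2}\le\epsilon$. We use the facts
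$$
|u_i|\le\gamma,\quad |V_i-V_j|\le\gamma r_{ij},\quad M_{ij}=M_{ii}e^{V_j-V_i}W_{ij},\quad (1+r)^2e^{2r}e^{-r^2/2}\le Ce^{-r^2/4}.
$$
They give
$$
M_{ii}\ge\tfrac12,\qquad |F_i|\le1,\qquad \tau_i\le C(\gamma^2+\epsilon)\le\tfrac12,\qquad |F_i-M_{ii}\nabla_iQ|\le2\gamma .
$$
In particular (8) holds.

During the step each $r_{ij}$ changes by at most $1$. Hence $\|\nabla^2Q\|\le C\epsilon$ on the segment from $Y$ to $Y^+$, and Taylor's formula gives
$$
Q^+\le Q-\tfrac12\nabla Q\cdot F+C\epsilon|F|^2\le Q-\tfrac18|\nabla Q|^2+CN\gamma^2 .
$$
By (7), $Q\le N^{5/2}|\nabla Q|$. The function $t-t^2/(8N^5)$ increases on $[0,1]$. For $\gamma\le cN^{-5}$ we conclude that
$$
Q^+\le Q_0-\frac{Q_0^2}{16N^5}.\tag{9}
$$
So the argument applies at every step.

**Step 4: convergence and stability.** The energy is coercive, so the iterates are bounded. Its gradient is locally Lipschitz. By (3) and (8), there are $a,a'>0$ such that
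$$
E(Y^{k+1})+a|Y^{k+1}-Y^k|^2\le E(Y^k),\qquad|\nabla E(Y^{k+1})|\le a'|Y^{k+1}-Y^k| .
$$
The function $E$ is $C^1$ and definable in the real exponential field, which is o-minimal [15]. It therefore has the Kurdyka–Łojasiewicz property and finitely many critical values [9]. For such a function, a bounded sequence satisfying the two displayed inequalities converges to a critical point [1, Theorem 2.9].

Suppose the limit $Y^*$ is not a local minimizer. Then there are configurations of smaller energy arbitrarily close to $Y^*$. The argument above applies to runs started from them; under A.2 this uses $Q(Y^*)<Q_0$, which follows from (9). These runs converge to critical points of energy less than $E(Y^*)$. There are finitely many critical values, so those points lie outside a fixed neighborhood of $Y^*$. Thus $Y^*$ is not Lyapunov stable. ∎

## Appendix C. Postponed Proof in Section 3.2

We return to the scaled units. In them $\|\nabla^2f\|\le L:=hL_f$, and the gradient bound $G$ becomes $bG/\lambda$. The first lemma is a form of Kahan's argument for nearly Hermitian matrices [8].

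**Lemma 10.** *Let $J_0$ be self-adjoint, and suppose that $J_0+B$ has spectral radius at most $1$. Then every orthonormal family $(\xi_k)$ satisfies*
$$
\sum_k\big(\langle\xi_k,J_0\xi_k\rangle-1\big)_+^2\le2\|B\|_F^2 .
$$

*Proof.* In a Schur basis, $J_0+B=D+U$ with $D$ diagonal and $U$ strictly upper triangular. The matrix $U-U^*$ is the off-diagonal part of $B-B^*$. Hence $\|U+U^*\|_F=\|U-U^*\|_F\le\|B-B^*\|_F$. Taking Hermitian parts gives $J_0\preceq I+X$ with $X=\frac12(U+U^*-B-B^*)$. Finally,
$$
\|X\|_F\le\tfrac12\|B-B^*\|_F+\tfrac12\|B+B^*\|_F\le\sqrt2\,\|B\|_F.\qquad∎
$$

**Lemma 11.** *Assume B.1 and $0<\eta\le1/2$. For almost every initial configuration, if the run settles, then at its limit the integers $m_i=s_i-n-1$ satisfy*
$$
\sum_{i:\,m_i>R_i^2}\theta_i^2\,\frac{(m_i-R_i^2)^2}{m_i}\le5\Delta^2,\tag{10}
$$
*where*
$$
\Delta=\varphi\big(\sqrt N(\varphi+b\sqrt d)+\Theta\big),\qquad\varphi=\max_i|F_i|,\qquad\Theta^2=\sum_{i,j}M_{ij}M_{ji}r_{ij}^2 .
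$$

*Proof.* **Step 1: analytic pieces.** In the variables $Y$, the iteration is $\mathcal T=\Psi\circ(\mathrm{id}-\eta F)$. Here $\Psi$ is the gradient step on $f$, which is a $C^1$ diffeomorphism. For $\sigma\in\{0,\pm1\}^{N\times d}$, replace each $V_i$ by the polynomial
$$
V_i^\sigma=\sum_{\ell:\,\sigma_{i\ell}\ne0}\Big(b\sigma_{i\ell}y_{i\ell}-\frac{b^2}2\Big)+\sum_{\ell:\,\sigma_{i\ell}=0}\frac{y_{i\ell}^2}2,
$$
and $u_i$ by its gradient. This defines analytic maps $E^\sigma,F^\sigma$ and a $C^1$ map $\mathcal T^\sigma$. They agree with $E,F,\mathcal T$ on the closure of the set of configurations with sign pattern $\sigma$.

At $Y=0$, the Jacobian of $\mathrm{id}-\eta F^\sigma$ is a diagonal matrix with entries at least $1$, minus $\eta$ times a stochastic matrix. It is therefore invertible there, and by analyticity almost everywhere. So preimages of null sets under each $\mathcal T^\sigma$, and hence under $\mathcal T$, are null.

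**Step 2: unstable limits are exceptional.** We follow the usual stable manifold argument; compare [10]. Suppose that $\mathcal T^\sigma(Y)=Y$ and that $J=D\mathcal T^\sigma(Y)$ has spectral radius greater than $1$. Choose a $J$-invariant splitting $\mathcal X_-\oplus\mathcal X_+$ with $\mathcal X_+\ne0$, numbers $1<a<a'$, and norms such that
$$
\|Jv\|\le a\|v\|\ \text{ on }\mathcal X_-,\qquad\|Jv\|\ge a'\|v\|\ \text{ on }\mathcal X_+ .
$$
On a small closed ball about $Y$, the map $\mathcal T^\sigma-J$ has Lipschitz constant less than $(a'-a)/2$ for the maximum of the two norms.

Consider two orbits that stay in this ball and whose difference $v\ne0$ satisfies $\|v_+\|\ge\|v_-\|$. This inequality persists and $\|v_+\|$ grows geometrically, which is impossible. The closed set of points whose orbits stay in the ball thus meets each translate of $\mathcal X_+$ at most once. It is null by Fubini's theorem.

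The interiors of countably many such balls cover all these fixed points. By Step 1, almost every run that settles does so at a pair $(Y,\sigma)$ for which $J$ has spectral radius at most $1$.

**Step 3: the Jacobian.** Fix such a pair, and let $x_i$ be the limit of $x_i^k$. Use the inner product $\sum_iZ_i\,\xi_i\cdot\xi_i'$. Differentiating (3) gives $DF^\sigma=\frac12Z^{-1}\nabla^2E^\sigma-B$, where
$$
(B\xi)_i=F_i\,d\log Z_i[\xi]=F_i\Big(F_i\cdot\xi_i+\sum_jM_{ij}(y_i-z_j)\cdot\xi_j\Big).
$$
We have $M_{ij}^2Z_i/Z_j=M_{ij}M_{ji}$, $\sum_{i,j}M_{ij}M_{ji}\le N$ and $|y_i-z_j|\le r_{ij}+b\sqrt d$. Hence $\|B\|_F\le\Delta$ in this inner product.

Let $P$ be block diagonal with blocks $(I-\nabla^2f(x_i))^{1/2}$. It is self-adjoint and $\|P\|^2\le3/2$. The Jacobian $J=P^2(I-\eta DF^\sigma)$ is similar to $J_0+\eta PBP$, where
$$
J_0=P\big(I-\tfrac\eta2Z^{-1}\nabla^2E^\sigma\big)P
$$
is self-adjoint.

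For each $i$ with $m_i>R_i^2$, choose $m_i$ orthonormal vectors $v\in\mathbb R^d$ supported in the support of $\sigma_i$, with $Av=0$ and $\sigma_i\cdot v=0$. Place each $v/\sqrt{Z_i}$ in block $i$. This gives an orthonormal family of vectors $\xi$ fixed by $P$. By the computation in Lemma 1, the numbers $\langle\xi,J_0\xi\rangle-1$ from block $i$ sum to at least $\eta\theta_i(m_i-R_i^2)$. The Cauchy–Schwarz inequality and Lemma 10 now give (10). ∎

**Proof of Theorem 5, part 1.** If $f=0$, the limit is a critical point of $E$, so $\Delta=0$. Then (10) gives $s_i-1\le R_i^2$. Since $|u_i|^2\ge b^2s_i$, we conclude as in (6). ∎

**A common estimate for parts 2 and 3.** At the limit $F_i=-2\nabla f(x_i)$, so
$$
w_i=u_i+2\nabla f(x_i).\tag{11}
$$
Both hypotheses imply $b\sqrt d\le1$. Thus $V$ is $1$-Lipschitz, $M_{ij}\le e^{r_{ij}-r_{ij}^2/2}$, and $\sum_jM_{ij}e^{r_{ij}^2/4}\le eN$. If $w_i\ne0$, Jensen's inequality and (4) give $e^{R_i^2/4}\le eNR_i/|w_i|$. Since $eR\le4e^{R^2/8}$, it follows that $R_i^2\le8\log(4N/|w_i|)$.

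Suppose that $m\ge n$ and $0<\omega\le1$ are such that $|w_i|\ge\omega$ whenever $s_i>m$. Put
$$
\Lambda=8\log(4N/\omega),\qquad\mathcal D=\{i:s_i>m+1+2\Lambda\}.
$$
For $i\in\mathcal D$ we have $m_i>2R_i^2$ and $\theta_i^2\ge\omega^2/\Lambda$. Hence (10) gives
$$
\sum_{i\in\mathcal D}(s_i-m-1)\le20\Lambda\,\Delta^2/\omega^2 .\tag{12}
$$
We will also use $M_{ij}M_{ji}\le K_{ij}^2/(K_{ii}K_{jj})=W_{ij}^2$.

**Proof of part 2.** Let $\Gamma^2=L+b^2d$. We have $1\le1/M_{ii}\le2N$, $|u_i|\le\Gamma$, and $|e^{V_j-V_i}-1|\,r_{ij}W_{ij}\le C\Gamma$. Dividing (11) by $M_{ii}$ therefore gives
$$
\Big|\nabla_iQ+\frac{2\nabla f(x_i)}{M_{ii}}\Big|\le CN\Gamma .\tag{13}
$$
Since $L\le1/2$, we have $|x_i-x_j|\le2r_{ij}$. Thus
$$
-\sum_i\nabla_iQ\cdot\nabla f(x_i)=\sum_{i<j}W_{ij}(y_i-y_j)\cdot\big(\nabla f(x_i)-\nabla f(x_j)\big)\le LN^2 .
$$
Together with (13), this gives
$$
2\sum_i|\nabla f(x_i)|^2\le LN^2+CN\Gamma\sum_i|\nabla f(x_i)|,
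$$
and hence $\sum_i|\nabla f(x_i)|^2\le CN^3\Gamma^2$. So $\varphi\le CN^{3/2}\Gamma$, and by (13), $\sum_i|\nabla_iQ|\le CN^3\Gamma$. By (7), $\Theta\le CN^4\Gamma$. Consequently
$$
\Delta\le CN^6\Gamma^2\le b\kappa/4
$$
if $c$ is small enough.

By (11) and the definition of $\kappa$, we may take $m=n$ and $\omega=b\kappa$. The right side of (12) is then less than $2\Lambda$, while each term on the left exceeds $2\Lambda$. So $\mathcal D$ is empty. ∎

**Proof of part 3.** From $M_{ij}M_{ji}\le e^{-r_{ij}^2}$ and $t\log(1/t)\le1/e$, we get
$$
M_{ij}M_{ji}r_{ij}^2\le(M_{ij}+M_{ji})/e.
$$
Thus $\Theta^2\le N$. Also $\varphi\le2bG/\lambda$, so the hypothesis gives $\Delta\le2\varphi\sqrt N$.

Take $m=\max\{n,16G^2/\lambda^2\}$. If $s_i>m$, then (11) gives
$$
|w_i|\ge b\sqrt{s_i}-\varphi\ge\tfrac12b\sqrt{s_i}\ge\omega:=\max\{b/2,\varphi\}.
$$
By (12), $\frac1N\sum_is_i\le m+1+82\Lambda$, where $\Lambda\le8\log(8N/b)$. ∎

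## Appendix D. Details about the Examples

**Proof of Proposition 7.** Let $\Lambda=\log(1/b)$, which we may assume large. The notation $\tilde O$ hides absolute constants and absolute powers of $\Lambda$. For $a_1,\dots,a_s\in\mathbb R$ and $p\in\mathbb R^s$, define the reduced energy
$$
\Phi=b\sum_j(a_j+p_j)+\sum_{j<k}e^{-(a_j^2+a_k^2)/2}+\sum_je^{-|p-a_j\mathbf e_j|^2/2}.
$$

**Step 1: a symmetric critical point.** Take $a_j=a$ and $p=t\mathbf 1$, and put
$$
H=\frac{st-a}{\sqrt s},\qquad\alpha=e^{-a^2},\qquad\omega=e^{-|t\mathbf1-a\mathbf e_1|^2/2}=e^{-(H^2+a^2(1-1/s))/2}.
$$
The equations $\nabla\Phi=0$ are equivalent to
$$
\sqrt s\,H\omega=b,\qquad a\alpha+t\omega=\frac{2b}{s-1}.\tag{14}
$$
For $a>0$ with $a^2\in[\Lambda,1.1\Lambda]$, the first equation has a unique solution $H>1$. It is continuous in $a$ and satisfies $H^2\in[0.9\Lambda,1.2\Lambda]$. Since $s\ge10$,
$$
t\omega=\frac bs\Big(1+\frac a{\sqrt sH}\Big)\in\Big[\frac bs,\frac{1.4b}s\Big],\qquad\frac{2b}{s-1}-t\omega\in\Big[\frac{0.6b}s,\,b\Big].
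$$
The quantity $ae^{-a^2}$ exceeds $b$ at $a^2=\Lambda$ and is less than $0.6b/s$ at $a^2=1.1\Lambda$. The intermediate value theorem gives a solution of (14). It satisfies
$$
\frac{0.6b}{sa}\le\alpha\le b,\qquad\frac{2b}\Lambda\le\omega\le\frac{0.36b}a,\qquad2<t<a,\qquad st-a\ge a .
$$

**Step 2: its Hessian.** Let $\xi$ be a variation of $(a_j)$ and $\zeta$ a variation of $p$. The second variation of $\Phi$ is
$$
\alpha\sum_{j<k}\big[a^2(\xi_j+\xi_k)^2-\xi_j^2-\xi_k^2\big]+\omega\sum_j\Big[\big(t\,\mathbf1\cdot\zeta-a\zeta_j+(a-t)\xi_j\big)^2-|\zeta-\xi_j\mathbf e_j|^2\Big].
$$
We have $\sum_{j<k}(\xi_j+\xi_k)^2\ge(s-2)|\xi|^2$, and all singular values of $t\mathbf1\mathbf1^T-aI$ are at least $a$. Using $(x+y)^2\ge x^2/2-y^2$, the second variation is at least
$$
\big[\alpha((s-2)a^2-s)-\omega(a^2+2)\big]|\xi|^2+\omega\big(a^2/2-2s\big)|\zeta|^2 .
$$
The first coefficient is at least $0.1ab$ for large $\Lambda$. The second is at least $\omega\Lambda/10\ge b/5$. Hence $\nabla^2\Phi\succeq(b/5)I$.

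**Step 3: the true energy.** Parametrize configurations by $y_0=p$ and $y_j=a_j\mathbf e_j+\sqrt b\,q_j$ with $q_j\perp\mathbf e_j$. Let $\sigma$ be positive on the entries $p_j$ and $a_j$, and zero elsewhere.

Consider the ball of radius $1/\Lambda$ about $(a\mathbf1,t\mathbf1,q=0)$. On it, the functions $V_i^\sigma$ and $W_{ij}$ with $i\ne j$ are $\tilde O(b)$, and so are their derivatives up to order three. Expanding the exponentials gives
$$
\frac{E^\sigma-N}{2b}=\frac\Phi b+\frac{|q|^2}2+\tilde O(\sqrt b)\qquad\text{in }C^2 .
$$
At the center, the main term has zero gradient and Hessian at least $I/5$. Its third derivatives are $\tilde O(1)$. So the left side has Hessian at least $I/10$ on a ball of radius $\Lambda^{-C}$, and gradient $\tilde O(\sqrt b)$ at the center. Therefore $E^\sigma$ has a nondegenerate local minimizer within distance $\tilde O(\sqrt b)$ of the center.

For an inactive entry, with $j\ge1$ and $\ell\ne j$, the equation $u_j=w_j$ and (14) give
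$$
y_{j\ell}=-(a\alpha+t\omega)+\tilde O(b^{3/2})=-\frac{2b}{s-1}+\tilde O(b^{3/2})\in(-b,b).
$$
The active entries exceed $1$. So $E=E^\sigma$ near this point, and $\|z_0\|_0=s$.

In the coordinates $Y$, we have $0\prec\nabla^2E\preceq(2+\tilde O(b))I$, and $Z_i\ge1$. The Jacobian $I-\frac14Z^{-1}\nabla^2E$ of the iteration thus has all its eigenvalues in $(0,1)$. ∎

**Proof of Proposition 8.** Draw $N$ points independently and uniformly from $\{\pm2\}^d$. Then $V_i\le2bd$. For $i\ne j$, the mean of $W_{ij}$ is $((1+e^{-8})/2)^d\le N^{-2}$. Since $N\ge1/b$,
$$
\min E\le(N+1)e^{4bd}\le Ne^{5bd}.
$$
At a global minimizer, Jensen's inequality on the diagonal terms gives $\frac1N\sum_iV_i\le\frac52bd$. Since $V_i\ge b\|z_i\|_1$, at least $N/2$ particles have $\|z_i\|_1\le5d$.

Suppose that $\|z_i\|_0\le s$ for all $i$, where $1\le s\le d$. Group these $N/2$ or more particles by the integer vector obtained by rounding $z_i$ toward zero. The number of groups is at most
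$$
\binom ds2^s\binom{5d+s}s\le\Big(\frac{12e^2d^2}{s^2}\Big)^s .
$$
Within a group, $|z_i-z_j|\le2\sqrt s$ and $|u_i-u_j|\le2b\sqrt d$, so $K_{ij}\ge e^{-4s-4b^2d}$. By the Cauchy–Schwarz inequality,
$$
Ne^{5bd}\ge E\ge\frac{N^2}4\,e^{-4s-4b^2d}\Big(\frac{12e^2d^2}{s^2}\Big)^{-s}.
$$
For small $b_0$ we have $\log(N/4)\ge d/4$ and $5b+4b^2\le1/8$. Hence
$$
\frac sd\,\log\frac{12e^6d^2}{s^2}\ge\frac18,
$$
which forces $s\ge cd$. ∎
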